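# Memory and Regret in Online Learning of Quantum States, With the Optimality of Log-Determinant Mirror Descent up to Cubic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider online learning of $d$-dimensional quantum states with the logarithmic loss, where the learner keeps $M$ bits between rounds. Tsai, Cheng, and Li showed that online mirror descent with the log-determinant function (Q-LB-OMD) has regret $\tilde O(\sqrt{dT})$ over $T$ rounds. We study how much memory it takes to improve this bound. For $T\ge d^4$ polynomial in $d$ and any fixed $\delta>0$, we prove the following.

1. Every learner with at most $d^3$ bits, even a randomized one with unlimited time, has regret $\Omega(\sqrt{dT})$. Q-LB-OMD needs only $O(d^2\log T)$ bits. Hence, nearly $d$ times as much memory improves its guarantee by at most a factor of $O(\sqrt{\log T})$.
2. For $d^3\le M\le d^{4-\delta}$, every learner has regret $\Omega(d^2\sqrt{T/M})$, even relative to well-conditioned states.
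3. Relative to well-conditioned states, a deterministic learner matches the second bound up to logarithmic factors. The main tool is a covering bound for quadratic forms on Hermitian matrices.

## 1 Introduction

Online learning of quantum states with the logarithmic loss is the non-commutative counterpart of online portfolio selection. Its algorithms fall into two groups. Q-Soft-Bayes [12] and Q-LB-OMD [20] maintain one $d\times d$ matrix and have regret $\tilde O(\sqrt{dT})$. Schrödinger's-BISONS [25] and the quantum version of VB-FTRL [21] have regret polylogarithmic in $T$, but they maintain a $d^2\times d^2$ Hessian or the entire history.

Since $d$ is exponential in the number of qubits, Tsai, Cheng, and Li [20] argue that the first group is competitive. They also suggest that their regret bounds are sub-optimal, because the losses are exp-concave. There is much room between $d^2$ and $d^4$ numbers, and one may hope to lower the regret gradually by storing part of the Hessian.

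We show that essentially no such gain is available until the memory exceeds $d^3$. Table 1 summarizes the results. We call a state *well-conditioned* if its eigenvalues lie in $[1/(2d),2/d]$.

**Table 1.** Optimal regret with $M$ bits, for $T\ge d^4$ polynomial in $d$.

| Memory | Relative to all states | Relative to well-conditioned states |
|---|---|---|
| $M\le cd^2$ | $\Omega(T)$ | $\Omega(T)$ |
| $Cd^2\log T\le M\le d^3$ | $\tilde\Theta(\sqrt{dT})$ | $\tilde\Theta(\sqrt{dT})$ |
| $d^3\le M\le d^{4-\delta}$ | $\Omega(d^2\sqrt{T/M})$ | $\tilde\Theta(d^2\sqrt{T/M})$ |

The first row is a standard packing argument. Our contributions are the other two.

1. We prove one lower bound that covers both rows (Theorem 1). At polynomial horizons, it loses no logarithmic factor.
2. We verify that Q-LB-OMD keeps its guarantee in finite precision (Proposition 2). It is therefore optimal, up to $O(\sqrt{\log T})$, throughout the second row.
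3. We show that the curvature of the past losses can be stored with additive error $\lambda$ per round in $\tilde O(d^2/\lambda)$ bits (Theorem 4). This gives the upper bound in the third row (Theorem 5).

The exponent three has a simple origin. For a given trace, rank-one observations carry the most curvature. It takes about $d^2$ of them to describe the curvature in all directions, and each takes about $d$ numbers to write down.

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Euclidean (Frobenius) norms. The Hermitian $d\times d$ matrices form a real space $\mathbb S^d$ of dimension $d^2$, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. The operator $Y\mapsto\langle X,Y\rangle X$ is denoted by $X\otimes X$. A *standard Gaussian* vector or matrix has independent real $N(0,1)$ entries. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We assume $d,T\ge2$.

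## 2 Related Work

### 2.1 Online Learning of Quantum States

Without a memory constraint, regret $O(d^2\log(d+T))$ is achievable [21]. Li and Tseng [11] showed that the exponent of $d$ cannot be reduced, and an $\Omega(d^2\log T)$ bound is reported in [17]. These lower bounds are logarithmic in $T$. Gong et al. [9] give an $\Omega(d^2)$ memory bound for sublinear regret in the matrix version of the experts problem, and Proposition 3 is in the same spirit. We know of no earlier lower bound for the logarithmic loss on quantum states that is polynomial in $T$ and applies to learners able to store a density matrix.

### 2.2 Memory Lower Bounds

Memory lower bounds are known for streaming linear prediction [5] and the experts problem [16]. Marsden et al. [14] proved a superlinear bound for convex optimization, using the difficulty of producing many vectors nearly orthogonal to a random matrix. Recent developments include [15, 24].

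### 2.3 Sketching and Compression

Luo et al. [13] reduce the memory of the online Newton step [10] by low-rank sketches, which help when the spectrum of the Hessian decays. Our upper bound makes no such assumption. It uses leverage score sampling [18], the merge-and-reduce technique [2], and the quadratic surrogate loss of MetaGrad [6].

The new step is a joint code for many matrices, in which the decoder runs matrix exponentiated gradient [22] to choose its codebooks. The idea of a decoder that runs a learning algorithm appears in Aaronson's simulation of quantum messages [1].

### 2.4 Comparison with Blanchard's Construction

The work closest to our lower bound is that of Blanchard [3] on feasibility problems in $\mathbb R^D$. He shows that a randomized algorithm with $D^{1+\alpha}$ bits, $\alpha\le1/4$, needs $D^{-2\alpha}\epsilon^{-2(1-4\alpha)+o(1)}$ queries to reach accuracy $\epsilon$. We borrow his architecture: independent hidden subspaces, probed through random subspaces that are resampled on nested time scales.

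In our setting $D$ is of order $d^2$. His exponent then deteriorates as soon as the memory polynomially exceeds that of Q-LB-OMD, and it vanishes at $d^{5/2}$ bits. His exponent for deterministic algorithms also deteriorates with the memory.

Our argument differs in two ways. First, Lemma 7 replaces robust linear independence by a first-moment estimate, which preserves the exponent of $T$ up to $d^{4-\delta}$ bits. Second, the fastest time scale uses low-rank positive semi-definite observations, which yields the sharp dependence on $d$ and $M$.

## 3 Problem Formulations and Preliminaries

### 3.1 The Game

Let $\mathcal D_d$ be the set of density matrices, and let $\mathcal D_d^\circ$ be the set of well-conditioned ones. We use the protocol of [20]. In round $t$, Learner announces $\rho_t\in\mathcal D_d$. Having seen $\rho_t$, Reality announces a non-zero matrix $A_t\succeq0$. The regret relative to $\rho$ is
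$$R_T(\rho)=\sum_{t=1}^T\log\frac{\operatorname{tr}(A_t\rho)}{\operatorname{tr}(A_t\rho_t)} .$$

### 3.2 Learners with Bounded Memory

An *$M$-bit learner* has a state $s_t\in\{0,1\}^M$, with $s_1$ fixed, and acts by
$$\rho_t=\phi_t(s_t,\omega),\qquad s_{t+1}=\psi_t(s_t,A_t,\omega).$$
The maps $\phi_t$ and $\psi_t$ are arbitrary measurable functions that may depend on $d$ and $T$. The random seed $\omega$ is hidden from Reality. The seed, the clock, and the workspace within a round are free.

We write $\mathcal R(M)$ for the infimum over $M$-bit learners of the supremum, over strategies of Reality, of $\mathsf E\sup_{\rho\in\mathcal D_d}R_T(\rho)$. Replacing $\mathcal D_d$ by $\mathcal D_d^\circ$ in the last supremum defines $\mathcal R^\circ(M)$. Both quantities are non-increasing in $M$, and $\mathcal R^\circ(M)\le\mathcal R(M)$.

### 3.3 Probabilistic Tools

We use Gaussian concentration [4], the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, and the following facts [7, 8, 19, 23]. Let $G\in\mathbb R^{m\times n}$ and $g_m\in\mathbb R^m$ be standard Gaussian.

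- **(F1)** We have $\mathsf E\|g_m\|_2\ge\sqrt{m/2}$ and $\mathsf E\|G\|_{\rm op}\le\sqrt m+\sqrt n$. If $m\le n$, then with probability at least $1-2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt m+u$ of $\sqrt n$.
- **(F2, Gordon)** For a set $S$ of unit vectors, $\mathsf E\inf_{y\in S}\|Gy\|_2\ge\mathsf E\|g_m\|_2-\mathsf E\sup_{y\in S}\langle g_n,y\rangle$.
- **(F3, Sudakov)** If centered jointly Gaussian variables $X_1,\dots,X_N$ have pairwise $L^2$ distances at least $\kappa$, then $\log N\le C\kappa^{-2}(\mathsf E\max_jX_j)^2$.
- **(F4, matrix Khintchine)** A centered Gaussian element $g$ of $\mathbb S^d$ with $\mathsf Eg^2=I$ satisfies $\mathsf E\|g\|_{\rm op}\le\sqrt{2\log(2d)}$.
- **(F5, matrix Chernoff)** Consider i.i.d. positive semi-definite $n\times n$ matrices with mean $I$ and norm at most $a$, and let $\epsilon\in(0,1)$. With positive probability, the average of $m\ge Ca\epsilon^{-2}\log(2n)$ of them lies between $e^{-\epsilon}I$ and $e^{\epsilon}I$.

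## 4 Main Results

### 4.1 The Lower Bound

**Theorem 1.** *There are universal constants $C_0$ and $C$ with the following property. Let $P\ge1$ be an integer, let $M\ge d^3$, and suppose that*
$$d^2\le T\le d^2\left(\frac{d^4}{C_0P^2M}\right)^{P}.$$
*Then*
$$\mathcal R(M)\ge\mathcal R^\circ(M)\ge(CP)^{-P-2}\,d^2\sqrt{T/M}.$$

For $M=d^3$, the bound is a multiple of $\sqrt{dT}$. By monotonicity, it also covers every smaller memory.

In the construction, Reality hides a subspace of matrices. It offers a small reward in a fixed direction and penalizes deviations from the subspace. A state built from the subspace collects the reward in every round and is never penalized. Learner cannot stay close to the subspace, so its expected penalty cancels its reward. The proof is given in Appendices A and B.

### 4.2 Q-LB-OMD

Q-LB-OMD starts at $\rho_1=I/d$ and uses a learning rate $\eta\in(0,1)$. Its update can be written as
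$$\rho_{t+1}^{-1}=\rho_t^{-1}-\eta\frac{A_t}{\operatorname{tr}(A_t\rho_t)}+\nu_tI,\tag{1}$$
where $\nu_t$ is the unique number that makes $\rho_{t+1}$ a density matrix. For $T>d$ and a suitable $\eta$, its regret is at most $2\sqrt{dT\log T}+d\log T+2$ [20]. That guarantee assumes exact arithmetic. The next two propositions, proved in Appendix C, show that rounding is harmless and that the memory of the algorithm is nearly minimal.

**Proposition 2.** *For $T>d$, a rounded version of Q-LB-OMD uses $O(d^2\log T)$ bits and has regret at most $2\sqrt{dT\log T}+d\log T+4$.*

**Proposition 3.** *If $d\ge C$ and $M\le cd^2$, then $\mathcal R^\circ(M)\ge cT$.*

### 4.3 Beyond Cubic Memory

Let $\mathcal H$ be the convex hull of the quadratic forms $Z\mapsto\langle Q,Z\rangle^2$ on $\mathbb S^d$ with $\|Q\|_1\le1$. For $\lambda>0$, equip $\mathcal H$ with the metric
$$\varrho_\lambda(h,h')=\sup_{\|Z\|_{\rm op}\le1}\left|\log\frac{h(Z)+\lambda}{h'(Z)+\lambda}\right| .$$
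The dimension of $\mathcal H$ is of order $d^4$, but its metric entropy can be much smaller.

**Theorem 4.** *For $\lambda,\epsilon\in(0,1]$, there is an $\epsilon$-net $\mathcal N\subset\mathcal H$ for $\varrho_\lambda$ with*
$$\log|\mathcal N|\le\frac{Cd^2}{\lambda\epsilon^4}\log^6\frac{d}{\lambda\epsilon}.$$

The proof is deferred to Appendix D. The regret bound follows by a short argument.

**Theorem 5.** *Let $\ell=\log(dT)$ and $M\ge Cd^2\ell^{11}$. There is a deterministic $M$-bit learner with*
$$\sup_{\rho\in\mathcal D_d^\circ}R_T(\rho)\le C\left(\ell^6d^2\sqrt{T/M}+d^2\ell\right).$$

*Proof.* Learner will play in $\mathcal D_d^\circ$. For $\rho\in\mathcal D_d^\circ$, define
$$Q_t=\frac1{3d}\left(\frac{A_t}{\operatorname{tr}(A_t\rho_t)}-I\right),\qquad Z_\rho=\frac d2\rho,\qquad x_t(\rho)=\langle Q_t,Z_\rho\rangle .$$
Then $\|Q_t\|_1\le1$, $\|Z_\rho\|_{\rm op}\le1$, and $x_t(\rho_t)=0$. Moreover, $\operatorname{tr}(A_t\rho)/\operatorname{tr}(A_t\rho_t)=1+6x_t(\rho)\le4$. Since $\log(1+u)\le u-u^2/6$ on $(-1,3]$, we have
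$$R_T(\rho)\le6\sum_t\left(x_t(\rho)-x_t(\rho)^2\right).\tag{2}$$

*The memory.* Fix $\lambda\in[1/T,1]$. Let $\mathcal N$ be the net of Theorem 4 with $\epsilon=1/(2+2\log_2T)$. Learner keeps records $(i,h)$ with $h\in\mathcal N$, at most one for each level $i\le\log_2T$. The *value* of a record is the function $2^ie^{(i+1)\epsilon}(h+\lambda)$.

In round $t$, Learner rounds $\langle Q_t,\cdot\rangle^2$ to $\mathcal N$ and inserts it at level $0$. Whenever two records $(i,h)$ and $(i,h')$ are present, it replaces them by a record of level $i+1$ that holds the rounding of $(h+h')/2$.

Consider values on the ball $\|Z\|_{\rm op}\le1$. The value of a new record is between $1$ and $e^{2\epsilon}$ times $\langle Q_t,Z\rangle^2+\lambda$. A merge multiplies the total value of the two records by a factor in $[1,e^{2\epsilon}]$. Hence, the sum $\Phi_t$ of all values satisfies
$$\Phi_t(Z)\ge\Phi_{t-1}(Z)+\langle Q_t,Z\rangle^2,\qquad\Phi_T(Z)\le3\sum_t\left(\langle Q_t,Z\rangle^2+\lambda\right).\tag{3}$$

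Learner also keeps the sum $S_t$ of $Q_1,\dots,Q_t$, each rounded to a fixed grid with trace-norm error at most $1/T$. The total memory is at most $Cd^2\ell^{11}/\lambda$ bits.

*The iterates.* Let $\mathcal W\subset\mathcal D_d^\circ$ be a $1/(2dT)$-net for the operator norm with $|\mathcal W|\le(9T)^{d^2}$. For $\eta\le1/3$, Learner announces the mean $\rho_t$ of $\mathcal W$ under the weights
$$w_{t-1}(\rho)=\exp\left(\eta\langle S_{t-1},Z_\rho\rangle-\eta^2\Phi_{t-1}(Z_\rho)\right).$$
By (3) and the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$, we have $w_t(\rho)\le e^{\eta/T}w_{t-1}(\rho)(1+\eta x_t(\rho))$. Since $x_t$ is linear and vanishes at $\rho_t$, the total weight grows by a factor of at most $e^{\eta/T}$ per round. Thus $w_T(\rho)\le e^\eta|\mathcal W|$, and (3) gives
$$\sum_tx_t(\rho)\le\frac{d^2\log(9T)}\eta+2+3\eta\sum_tx_t(\rho)^2+3\eta\lambda T,\qquad\rho\in\mathcal W.$$

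Every $\rho\in\mathcal D_d^\circ$ satisfies $\rho\preceq(1+1/T)\rho'$ for some $\rho'\in\mathcal W$, so $R_T(\rho)\le R_T(\rho')+1$. By (2),
$$R_T(\rho)\le\frac{6d^2\log(9T)}\eta+18\eta\lambda T+13 .$$
It remains to set $\lambda=\max\{1/T,\,Cd^2\ell^{11}/M\}$ and optimize over $\eta\le1/3$. ∎

### 4.4 The Tradeoff

**Corollary 6.** *Fix $\delta\in(0,1)$ and $a\ge4$. Let $d$ be large enough and $d^4\le T\le d^a$. The following hold, with implied constants depending on $a$ and $\delta$.*

1. *If $Cd^2\log T\le M\le d^3$, then $\mathcal R(M)$ and $\mathcal R^\circ(M)$ are both $\Omega(\sqrt{dT})$ and $O(\sqrt{dT\log T})$.*
2. *If $d^3\le M\le d^{4-\delta}$, then $\mathcal R(M)=\Omega(d^2\sqrt{T/M})$ and $\mathcal R^\circ(M)=\tilde\Theta(d^2\sqrt{T/M})$.*

*Proof.* Apply Theorem 1 with memory $\max\{M,d^3\}$ and $P=\lceil2a/\delta\rceil$. The upper bounds are Proposition 2 and Theorem 5. ∎

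For longer horizons with $\log T=d^{o(1)}$, the choice $P=\lceil2\log T/(\delta\log d)\rceil$ gives the same lower bounds up to a factor of $T^{o(1)}$.

## 5 Concluding Remarks

We have shown that Q-LB-OMD has nearly the least memory that permits sublinear regret, and nearly the least regret that cubic memory permits. Relative to well-conditioned states, we have also identified the regret between cubic and nearly quartic memory.

The first result bears on the efficiency-regret frontier discussed in [20]. Consider an algorithm that runs in $\tilde O(d^3)$ time per round on words of logarithmic length, and that reads its whole memory in every round. It has $\tilde O(d^3)$ bits, so its regret is $\tilde\Omega(\sqrt{dT})$ at polynomial horizons. Algorithms that access a larger memory sparsely are not excluded.

Three questions remain open.

1. For $M>d^3$, we match the lower bound only relative to well-conditioned states. We do not know whether $\tilde O(d^2\sqrt{T/M})$ is achievable relative to all states.
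2. The learner of Theorem 5 is limited only in what it keeps between rounds. We give no efficient implementation.
3. Reality observes $\rho_t$, as in [20]. For a deterministic learner, this yields a fixed hard sequence. We make no claim about randomized learners facing sequences fixed in advance.

## Appendix A. Two Lemmas on Gaussian Matrices

Write $z\in\mathbb R^{bk}$ as $(z^1,\dots,z^b)$ with $z^i\in\mathbb R^k$, and define the block norm $\|z\|_{\rm b}=\sum_i\|z^i\|_2$. We denote Euclidean distance by $\operatorname{dist}$ and distance in the block norm by $\operatorname{dist}_{\rm b}$.

The first lemma says that a short message about a Gaussian matrix helps to find near-null vectors only around a low-dimensional subspace.

**Lemma 7.** *Let $W=(W_1,\dots,W_b)$ consist of independent standard Gaussian $n\times k$ matrices, $n\ge10$. Let $W$, a $\sigma$-algebra $\mathcal F$, and a random variable $G$ be mutually independent. Suppose that*

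- *$\Gamma_1,\dots,\Gamma_b$ are $\mathcal F$-measurable matrices with $n$ columns;*
- *$s$ is determined by $(W,\mathcal F)$ and takes at most $2^M$ values;*
- *$z\in\mathbb R^{bk}$ is bounded and determined by $(\mathcal F,(\Gamma_iW_i)_i,s,G)$.*

*Then, on an extended probability space, there are random subspaces $U_i\subseteq\mathbb R^k$ such that $G$ is independent of $(W,\mathcal F,(U_i)_i)$ and the following hold.*

1. *With probability at least $1-2^{-M}$,*
$$\sum_i\dim U_i\le13M/n+k\cdot\#\{i:\operatorname{rank}\Gamma_i>n/4\}.$$
2. *For every $i$, we have $\mathsf E\operatorname{dist}(z^i,U_i)\le4n^{-1/2}\,\mathsf E\|W_iz^i\|_2$.*

*Proof.* If $\operatorname{rank}\Gamma_i>n/4$, set $U_i=\mathbb R^k$. Call the other indices *light*.

Let $\Xi$ be a standard Gaussian $2\times n$ matrix independent of everything else. Let $\mathcal G$ be generated by $\mathcal F$, $\Xi$, and all the matrices $\Gamma_iW_i$ and $\Xi W_i$. Put $q=\lceil n/2\rceil$. For each light $i$, choose from $(\mathcal F,\Xi)$ a $q\times n$ matrix $O_i$ whose rows are orthonormal and orthogonal to the rows of $\Gamma_i$ and $\Xi$. Given $\mathcal G$, the matrices $V_i=O_iW_i$ are independent and standard Gaussian.

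For light $i$, let $U_i$ be spanned by the eigenvectors of $\mathsf E[V_i^\top V_i\mid\mathcal G,s]$ with eigenvalue below $q/4$. These subspaces are determined by $(W,\mathcal F,\Xi)$, which is independent of $G$.

*Part 1.* Let $\pi_s$ be the conditional probability, given $\mathcal G$, of the realized value of $s$. Then $\mathsf P(\pi_s<4^{-M})\le2^{-M}$.

Fix $\mathcal G$ and a value of $s$, which fixes the subspaces. Let $u=\sum\dim U_i$ and $X=\sum\|V_i\Pi_{U_i}\|_2^2$, where the sums run over light indices and $\Pi_{U_i}$ is the orthogonal projection. Given $\mathcal G$ alone, $X$ is chi-squared with $qu$ degrees of freedom. Given also $s$, its mean is at most $qu/4$. By Jensen's inequality,
$$e^{-qu/8}\le\mathsf E[e^{-X/2}\mid\mathcal G,s]\le\pi_s^{-1}2^{-qu/2}.$$
If $\pi_s\ge4^{-M}$, this gives $qu\le6.3M$, and so $u\le13M/n$.

*Part 2.* Conditioning on $G$ does not change the law of $V_i$ given $(\mathcal G,s)$. Also, $\|W_iz^i\|_2\ge\|V_iz^i\|_2$. Therefore
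$$\mathsf E\left[\|W_iz^i\|_2^2\mid\mathcal G,s,G\right]\ge\frac q4\operatorname{dist}(z^i,U_i)^2 ,$$
which also holds trivially if $i$ is not light.

The variable $\nu=\|\Xi W_iz^i\|_2$ is determined by $(\mathcal G,s,G)$. For $\varepsilon>0$, the Cauchy–Schwarz inequality gives
$$\left(\mathsf E\operatorname{dist}(z^i,U_i)\right)^2\le\mathsf E\left[\frac{\operatorname{dist}(z^i,U_i)^2}{\nu+\varepsilon}\right]\mathsf E[\nu+\varepsilon]\le\frac4q\,\mathsf E\left[\frac{\|W_iz^i\|_2^2}{\nu+\varepsilon}\right]\mathsf E[\nu+\varepsilon].$$
The matrix $\Xi$ is independent of $(W,z)$. So, given $(W,z)$, the variable $\nu$ is distributed as $\|W_iz^i\|_2\,\chi$, where $\chi$ is the length of a standard Gaussian vector in the plane. We have $\mathsf E\chi=\mathsf E\chi^{-1}=\sqrt{\pi/2}$. Letting $\varepsilon\to0$ gives the bound $(2\pi/q)(\mathsf E\|W_iz^i\|_2)^2$, and $2\pi/q\le16/n$. ∎

The second lemma is a form of Gordon's escape theorem.

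**Lemma 8.** *Let $2\log b\le k$. Fix $H\in\mathbb R^{n\times bk}$ and a subspace $U\subseteq\mathbb R^{bk}$ with $\dim U\le m/16$. Let $G\in\mathbb R^{m\times n}$ be standard Gaussian. With probability at least $1-e^{-m/50}$,*
$$\|Hy\|_2\le8\|H\|_{\rm op}\sqrt{k/m}\,\operatorname{dist}_{\rm b}(y,U)\qquad\text{for all }y\in\ker(GH).$$

*Proof.* Let $S$ be the set of unit vectors $Hy$ with $8\|H\|_{\rm op}\sqrt{k/m}\,\operatorname{dist}_{\rm b}(y,U)<1$. By homogeneity, it suffices to show that $\ker G$ misses $S$. Let $\Pi$ be the projection onto $(HU)^\perp$. For $Hy\in S$ and $u\in U$,
$$\langle g_n,Hy\rangle\le\|(I-\Pi)g_n\|_2+\|y-u\|_{\rm b}\max_i\|(H^\top\Pi g_n)^i\|_2 .$$
By Gaussian concentration, the expected maximum is at most $\|H\|_{\rm op}(\sqrt k+\sqrt{2\log b})\le2\|H\|_{\rm op}\sqrt k$. Hence $\mathsf E\sup_{x\in S}\langle g_n,x\rangle\le\sqrt m/4+\sqrt m/4$.

By (F1) and (F2), $\mathsf E\inf_{x\in S}\|Gx\|_2\ge\sqrt m/5$. The infimum is a $1$-Lipschitz function of $G$, so it vanishes with probability at most $e^{-m/50}$. ∎

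## Appendix B. Proof of Theorem 1

### B.1 Parameters

We first fix a large constant $C_1$ and then a much larger $C_0$. The constants $c$ and $C$ below do not depend on $C_0$. The hypotheses imply $d^4\ge C_0P^2M$, and hence $d\ge C_0P^2$. In particular, $d$ is large. Set
$$r=\lceil C_1PM/d^3\rceil,\quad b=\lfloor d/(2r)\rfloor,\quad N=br,\quad k=rN,\quad D=bk=N^2 .$$
Then $r\le d/4$, $d/4\le N\le d/2$, and $C_1PM/(4d^2)\le k\le C_1PM/d^2$. We identify $\mathbb R^D$ with the real $N\times N$ matrices, where each of the $b$ blocks consists of $r$ consecutive rows. Next, set
$$n=\left\lfloor\frac D{4(P+1)}\right\rfloor,\qquad n'=\lfloor k/4\rfloor,\qquad L=\lfloor n/3000\rfloor .$$
Then $d^2/(200P)\le n\le d^2/32$ and $n'\ge k/5$.

Let $B\ge1$ be the largest integer with $T_0:=LB^P\le T$. Then $T_0\ge2^{-P}T$. Since $(d^2/L)^{1/P}\le C$, we have $B\le Cd^4/(C_0P^2M)\le d$.

Finally, let $m_p=\lfloor n/(4B)\rfloor$ for $0\le p<P$, and let $m_P=\lfloor n/4\rfloor$. The choices of $C_0$ and $C_1$, respectively, ensure that
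$$\frac{26M}n\le\frac{m_p}{16}\quad(p<P),\qquad\quad\frac{26M}{n'}+\frac{4kL}{n'}\le\frac{m_P}{16}.\tag{4}$$
The first inequality and $M\ge d^3$ give $m_p\ge1000d$ for all $p\le P$.

### B.2 A Streaming Problem

Draw the following objects independently.

- Standard Gaussian matrices $H_0,\dots,H_P\in\mathbb R^{n\times D}$ and $W_1,\dots,W_b\in\mathbb R^{n'\times k}$.
- A standard Gaussian $m_p\times n$ matrix for each *$p$-epoch*. The $p$-epochs partition the first $T_0$ rounds into intervals, of length $LB^{P-1-p}$ for $p<P$ and of length $L$ for $p=P$. We write $G_{p,t}$ for the matrix of the $p$-epoch that contains $t$.
- For each round, a uniform index $i_t\in\{1,\dots,b\}$ and a standard Gaussian vector $g_t\in\mathbb R^{n'}$.

Consider a machine with a $2M$-bit state and free access to randomness independent of these objects. Its initial state may depend on $W$ and on that randomness. In round $t$, it computes from its state a vector $z_t\in\mathbb R^D$ with $\|z_t\|_2\le1$. It then updates its state after reading
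$$G_{0,t}H_0,\ \dots,\ G_{P,t}H_P,\qquad i_t,\qquad W_{i_t}^\top g_t .\tag{5}$$
Define
$$F_t=\bigcap_{p}\ker(G_{p,t}H_p),\qquad\delta_t=\operatorname{dist}_{\rm b}(z_t,F_t),\qquad\beta_t=k^{-1/2}\sum_i\|W_iz_t^i\|_2 .$$

**Proposition 9.** *With $K=(CP)^{P+1}B^{P/2}\ge1$, every such machine satisfies*
$$\mathsf E\|z_t\|_{\rm b}\le K\left(\mathsf E\delta_t+\mathsf E\beta_t+e^{-d}\right)\qquad\text{for all }t\le T_0 .$$

*Proof.* Fix $t$. Let $y$ be a point of $F_t$ nearest to $z_t$ in the block norm, chosen as a measurable function of $(z_t,F_t)$. Then $\|y\|_2\le\|y\|_{\rm b}\le2\|z_t\|_{\rm b}\le2\sqrt b$. Put $\alpha_p=\mathsf E\|H_py\|_2$.

*Step 1: levels $p<P$.* We apply Lemma 7 to $y$, with a single block, the hidden matrix $H_{p+1}$, memory $2M$, and $G=G_{p,t}$. Let $\mathcal F$ contain all other randomness. Let $s$ be the state at the start of the current $p$-epoch, which does not depend on $G$. Let $\Gamma$ stack the matrices of level $p+1$ used in this epoch. It has at most $n/4$ rows, and $y$ is determined by $(\mathcal F,\Gamma H_{p+1},s,G)$.

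We obtain a subspace $U$ with $\mathsf E\operatorname{dist}(y,U)\le4\alpha_{p+1}/\sqrt n$. By (4), its dimension is at most $m_p/16$ except with probability $4^{-M}$. The matrix $G$ is independent of $(H_p,U)$, and $y\in\ker(GH_p)$. So Lemma 8 applies, with a single block of size $D$.

By (F1), $\|H_p\|_{\rm op}\le3\sqrt D$ except with probability $2e^{-D/2}$. The three exceptional events have total probability at most $e^{-10d}$. By the Cauchy–Schwarz inequality, they contribute at most $2\sqrt b\,De^{-5d}\le e^{-2d}$ to $\alpha_p$. Therefore
$$\alpha_p\le\frac{96D}{\sqrt{m_pn}}\,\alpha_{p+1}+e^{-2d}\le CP\sqrt B\,\alpha_{p+1}+e^{-2d}.\tag{6}$$

*Step 2: level $P$.* We apply Lemma 7 to $z_t$, with the hidden matrices $W_1,\dots,W_b$ and $G=G_{P,t}$. Again, $\mathcal F$ contains all other randomness, and $s$ is the state at the start of the current $P$-epoch. The rows of $\Gamma_i$ are the vectors $g_\tau$ of this epoch with $i_\tau=i$.

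At most $4L/n'$ indices have $\operatorname{rank}\Gamma_i>n'/4$. By (4), the subspace $U=\bigoplus_iU_i$ has dimension at most $m_P/16$ except with probability $4^{-M}$. Moreover,
$$\mathsf E\operatorname{dist}_{\rm b}(y,U)\le\mathsf E\delta_t+\sum_i\mathsf E\operatorname{dist}(z_t^i,U_i)\le\mathsf E\delta_t+9\,\mathsf E\beta_t .$$
Applying Lemma 8 with $b$ blocks and treating the exceptional events as before, we get
$$\alpha_P\le C\sqrt{Pk}\,(\mathsf E\delta_t+\mathsf E\beta_t)+e^{-2d}.\tag{7}$$

*Step 3: level $0$.* Over the whole stream, $H_0$ enters only through $Bm_0\le n/4$ linear combinations of its rows. Take $\lceil n/2\rceil$ orthonormal combinations orthogonal to these. They form a standard Gaussian matrix independent of $y$, so (F1) gives $\alpha_0\ge\frac12\sqrt n\,\mathsf E\|y\|_2$. Consequently,
$$\mathsf E\|z_t\|_{\rm b}\le\mathsf E\delta_t+\sqrt b\,\mathsf E\|y\|_2\le\mathsf E\delta_t+2\sqrt{b/n}\,\alpha_0 .$$
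The proposition follows from (6), (7), and $bk/n\le CP$. ∎

### B.3 Reality's Strategy

Write $\mathbb C^d=\mathbb C^N\oplus\mathbb C^N\oplus\mathbb C^{d-2N}$. The $2\times2$ block matrices below are extended by zero on the third summand. For $X\in\mathbb R^{N\times N}$, let
$$J(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
Define $z(\rho)\in\mathbb R^D$ by $\langle z(\rho),X\rangle=\operatorname{tr}(\rho J(X))$. Since $\|J(X)\|_{\rm op}\le\|X\|_2$, we have $\|z(\rho)\|_2\le1$.

Reality draws the objects of Section B.2 and an independent standard Gaussian matrix $Y\in\mathbb R^{N\times N}$, the reward direction. Let $\mathcal E$ be the event that, for every $i$, the singular values of $W_i$ lie in $[\sqrt k/4,2\sqrt k]$ and $\|Y^i\|_2\le2\sqrt k$. Then $\mathsf P(\mathcal E^c)\le3be^{-k/32}\le1/16$.

Outside $\mathcal E$, and after round $T_0$, Reality announces $A_t=I$, and we put $z_t=0$. Otherwise, we put $z_t=z(\rho_t)$, and $A_t$ combines the reward with two penalties.

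*The low-rank penalty.* Let $X_t$ be the matrix that equals $\pm\sqrt r\,W_{i_t}^\top g_t/\|W_{i_t}^\top g_t\|_2$ on block $i_t$ and vanishes elsewhere. The sign is chosen so that $\langle X_t,z_t\rangle\le0$.

The vector $g_t/\|g_t\|_2$ is uniform on the sphere of $\mathbb R^{n'}$. Its first coordinate has second moment $1/n'$ and first absolute moment at least $\sqrt{2/(\pi n')}$. Hence, on $\mathcal E$, the vector $w=W_i^\top g_t/\|W_i^\top g_t\|_2$ satisfies
$$\mathsf E_{g_t}\langle w,x\rangle^2\le\frac{320}k\|x\|_2^2,\qquad\mathsf E_{g_t}|\langle w,x\rangle|\ge\frac{\|W_ix\|_2}{2k}\qquad\text{for all }x\in\mathbb R^k.$$
The second inequality and $k=rN$ give
$$b\,\mathsf E_{i_t,g_t}\langle X_t,z_t\rangle\le-\frac{\beta_t}{2\sqrt N}.\tag{8}$$

Let $\Sigma=b\,\mathsf E_{i_t,g_t}[X_t^\top X_t]$. It depends only on $W$, and its trace is $br=N$. Applying the first inequality to each of the $N$ rows gives $\Sigma\preceq(320Nr/k)I=320I$. Round the entries of $\Sigma$ to multiples of $e^{-d}/N$. The result $\tilde\Sigma$ is symmetric and satisfies $\|\tilde\Sigma-\Sigma\|_{\rm op}\le e^{-d}$.

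*The dense penalty.* By duality, there is $V_t\in F_t^\perp$ with $\max_i\|V_t^i\|_2\le1$ and $\langle V_t,z_t\rangle=\delta_t$. We choose it as a measurable function of $(z_t,F_t)$.

*The announcement.* Let $\Pi_i$ be the $N\times N$ coordinate projection onto the rows of block $i$, and let $\theta=10^{-3}$. Reality announces
$$A_t=I+\theta\left[b\begin{pmatrix}\Pi_{i_t}&X_t\\X_t^\top&X_t^\top X_t\end{pmatrix}-\begin{pmatrix}I&0\\0&\tilde\Sigma\end{pmatrix}+\frac1{2\sqrt N}\,J\!\left(\frac Y{2K\sqrt k}-V_t\right)\right].$$
The first matrix in the bracket is $(\Pi_{i_t}\ X_t)^\top(\Pi_{i_t}\ X_t)$, which is positive semi-definite of rank $r$. The second has operator norm at most $321$. The argument of $J$ has Frobenius norm at most $2\sqrt b\le2\sqrt N$, so the third term has operator norm at most $1$. Hence $A_t\succeq I/2$, and the announcement is valid.

### B.4 Learner's Gain

Append the indicator of $\mathcal E$ and the matrix $\tilde\Sigma$ to Learner's state. They take at most $1+N^2\log_2(700Ne^d)\le d^3\le M$ bits. The matrix $A_t$ can be computed from this extended state, the data (5), and $(Y,\omega)$. The extended learner is therefore a machine in the sense of Section B.2, with free randomness $(Y,\omega)$.

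The pair $(i_t,g_t)$ is independent of $\rho_t$, $V_t$, $W$, and $Y$. Averaged over this pair, the diagonal blocks in the bracket cancel up to $\Sigma-\tilde\Sigma$. On $\mathcal E$, we also have $\langle Y,z_t\rangle\le2\sqrt k\|z_t\|_{\rm b}$. By $\log u\le u-1$, inequality (8), and Proposition 9,
$$\mathsf E\log\operatorname{tr}(A_t\rho_t)\le\theta e^{-d}+\frac\theta{2\sqrt N}\,\mathsf E\left[\frac{\|z_t\|_{\rm b}}K-\delta_t-\beta_t\right]\le2\theta e^{-d}.\tag{9}$$

### B.5 The Comparator's Gain

Let $F$ be the space of all $z$ with $H_pz=0$ for every $p$ and $W_iz^i=0$ for every $i$. Its dimension is at least $D-(P+1)n-bn'\ge D/2$. Let $Y_F$ be the projection of $Y$ onto $F$, and define
$$Z=\frac{Y_F}{\|Y_F\|_{\rm op}},\qquad\rho^\star=\frac1d\left(I+\frac12J(Z)\right)\in\mathcal D_d^\circ .$$

Since $Y$ is independent of $F$, Jensen's inequality and (F1) give $\mathsf E\|Y_F\|_{\rm op}\le\mathsf E\|Y\|_{\rm op}\le2\sqrt N$. Also, $\mathsf E[\|Y_F\|_2\mathbf 1_{\mathcal E}]\ge N/2-N\sqrt{\mathsf P(\mathcal E^c)}\ge N/4$. By the Cauchy–Schwarz inequality,
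$$\mathsf E[\langle Y,Z\rangle\mathbf 1_{\mathcal E}]=\mathsf E\left[\frac{\|Y_F\|_2^2}{\|Y_F\|_{\rm op}}\mathbf 1_{\mathcal E}\right]\ge\frac{N^{3/2}}{32}.$$

Because $Z\in F\subseteq F_t$, it is orthogonal to both $X_t$ and $V_t$. Moreover, $\operatorname{tr}A_t\ge d(1-\theta e^{-d})$. So, on $\mathcal E$ and for $t\le T_0$,
$$\operatorname{tr}(A_t\rho^\star)\ge1-\theta e^{-d}+\frac{\theta\langle Y,Z\rangle}{4dK\sqrt{Nk}} .$$
The last term lies in $[0,1]$. It follows that
$$\mathsf E\log\operatorname{tr}(A_t\rho^\star)\ge\frac c{K\sqrt k}-2\theta e^{-d}.\tag{10}$$

We have $\log(K\sqrt k)\le CP\log d\le d/2$, so the terms $e^{-d}$ in (9) and (10) are negligible. Summing over $t\le T_0=LB^P$, we obtain
$$\mathsf ER_T(\rho^\star)\ge\frac{cT_0}{K\sqrt k}=c\,(CP)^{-P-1}\sqrt{\frac{T_0L}k}.$$
The theorem follows from $T_0\ge2^{-P}T$, $L\ge cd^2/P$, and $k\le C_1PM/d^2$. ∎

## Appendix C. Proofs of Propositions 2 and 3

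### C.1 Proof of Proposition 2

Let $G_t=A_t/\operatorname{tr}(A_t\rho_t)$. Round the real and imaginary parts of $(1-1/T)G_t$ to multiples of $1/(4dT)$. This gives a Hermitian matrix $\bar G_t$ with operator-norm error at most $1/(2T)$. Define
$$\tilde G_t=\bar G_t+\left(1-\operatorname{tr}(\bar G_t\rho_t)\right)I .$$
The coefficient of $I$ is at least $1/(2T)$. Hence $\tilde G_t\succeq(1-1/T)G_t$ and $\operatorname{tr}(\tilde G_t\rho_t)=1$.

Run Q-LB-OMD exactly on the sequence $(\tilde G_t)$. The regret on $(A_t)$ exceeds the regret on $(\tilde G_t)$ by at most $-T\log(1-1/T)\le2$.

By (1), $\rho_{t+1}$ is the unique density matrix of the form $(\nu I-\eta\sum_{\tau\le t}\bar G_\tau)^{-1}$. It therefore suffices to store this sum, and it remains to bound its entries.

Any $G\succeq0$ with $\operatorname{tr}(G\rho_t)=1$ satisfies $G\preceq\rho_t^{-1}$. Thus (1) gives $\rho_{t+1}^{-1}\succeq\nu_tI$. Since $\rho_{t+1}$ has an eigenvalue of at least $1/d$, we get $\nu_t\le d$. By induction, $G_t\preceq\rho_t^{-1}\preceq dtI$. Each entry of the sum hence takes $O(\log T)$ bits. ∎

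### C.2 Proof of Proposition 3

Let $N=\lfloor d/2\rfloor$. For a suitable constant $C'$, at least half of the sign matrices $S\in\{\pm1\}^{N\times N}$ satisfy $\|S\|_{\rm op}\le C'\sqrt N$ [23]. A greedy choice yields $2^{cd^2}$ of them that pairwise differ in at least $N^2/4$ entries. Since $\|X\|_1\ge\|X\|_2^2/\|X\|_{\rm op}$, the well-conditioned states
$$\frac1d\left(I+\frac{J(S)}{2C'\sqrt N}\right)$$
have pairwise trace-norm distances at least $2c'$, for a constant $c'>0$.

Reality draws $\rho^\star$ uniformly among these states and announces $A_t=2I+\operatorname{sign}(\rho^\star-\rho_t)$. The regret in round $t$ is at least $\|\rho^\star-\rho_t\|_1/3$.

For fixed $t$ and $\omega$, Learner has at most $2^M$ possible announcements. Each is at distance less than $c'$ from at most one candidate. If $M\le cd^2-1$, then $\|\rho^\star-\rho_t\|_1\ge c'$ with probability at least $1/2$. ∎

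## Appendix D. Proof of Theorem 4

### D.1 A Joint Code for Many Matrices

For a tuple $\mathbf Q=(Q_1,\dots,Q_m)$ in $\mathbb S^d$, define
$$\|\mathbf Q\|_\star=\sup_{\|Z\|_{\rm op}\le1}\Big(\frac1m\sum_j\langle Q_j,Z\rangle^2\Big)^{1/2}.$$

**Lemma 10.** *Let $m\ge d^2$ and $\gamma\in(0,1]$. The tuples with $\max_j\|Q_j\|_1\le1$ can be covered by $\exp(Cm\gamma^{-2}\log^5(d/\gamma))$ balls of $\|\cdot\|_\star$-radius $\gamma$.*

*Proof.* Fix $\kappa\in(0,1)$.

*Step 1: reduction to low rank.* Order the eigenvalues of each $Q_j$ by decreasing modulus. For $r=1,2,4,\dots$, collect the spectral terms with indices $r,\dots,2r-1$. The resulting piece has rank at most $r$, trace norm at most $1$, and Frobenius norm at most $r^{-1/2}$.

The set of matrices with these three properties contains a finite $\kappa$-net $\mathcal K$ for the trace norm, with $\log|\mathcal K|\le Cdr\log(d/\kappa)$. This follows by rounding eigenvalues and eigenvectors. We will prove the following claim.

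> Every tuple in $\mathcal K^m$ can be encoded in $Cm\kappa^{-2}\log(d/\kappa)$ bits with $\|\cdot\|_\star$-error at most $C\kappa\sqrt{\log d}$.

The lemma follows from the claim by summing over the $O(\log d)$ values of $r$ and choosing $\kappa=c\gamma/\log^{3/2}d$.

Put $p=1/(dr\kappa^2)$. If $p\ge1$, we can afford to name every entry of the tuple exactly. So assume $p<1$.

*Step 2: the codebooks.* For a positive semi-definite operator $\Lambda$ on $\mathbb S^d$, let $g_\Lambda$ be the centered Gaussian element of $\mathbb S^d$ with covariance $d\Lambda$. Define the compact convex set
$$\mathcal L=\{\Lambda\succeq0:\mathsf Eg_\Lambda^2=I\}.$$
Its elements have unit trace. It contains $\mathrm{Id}/d^2$, and it contains $(Z\otimes Z)/d$ whenever $Z^2=I$.

For each $\Lambda\in\mathcal L$, fix a maximal subset $\mathcal K_\Lambda\subseteq\mathcal K$ that is $\kappa$-separated in the seminorm $X\mapsto\langle X,d\Lambda X\rangle^{1/2}$. We have $\max_{Q\in\mathcal K}\langle Q,g_\Lambda\rangle\le\|g_\Lambda\|_{\rm op}$. By (F3) and (F4),
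$$\log|\mathcal K_\Lambda|\le C\kappa^{-2}\log d .$$

*Step 3: the code.* Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with mean $p$, and let $\Lambda_1=\mathrm{Id}/d^2$. For $j=1,\dots,m$, do the following.

- Send the name of a point $\hat Q_j\in\mathcal K_{\Lambda_j}$ within distance $\kappa$ of $Q_j$ in the seminorm of $\Lambda_j$. Put $\Delta_j=Q_j-\hat Q_j$ and $Y_j=(r/4)\,\Delta_j\otimes\Delta_j$.
- Send $\xi_j$. If $\xi_j=0$, put $\Lambda_{j+1}=\Lambda_j$.
- If $\xi_j=1$, also send the name of $Q_j$ in $\mathcal K$. Let $\Lambda_j'$ be $\exp(\log\Lambda_j+Y_j)$ normalized to unit trace. Let $\Lambda_{j+1}$ minimize the quantum relative entropy $S(\cdot\,\|\,\Lambda_j')$ over $\mathcal L$.

The minimizer is positive definite because $\mathcal L$ contains a positive definite element. The decoder knows $Y_j$ whenever $\xi_j=1$, so it can reproduce every $\Lambda_j$ and every $\hat Q_j$. By the choice of $p$, the expected length of the message is at most $Cm\kappa^{-2}\log(d/\kappa)$.

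*Step 4: the revealed errors.* By construction, $0\preceq Y_j\preceq\mathrm{Id}$ and $\operatorname{tr}(Y_j\Lambda_j)\le r\kappa^2/(4d)$. Let $\xi_j=1$ and $\Lambda\in\mathcal L$. We write
$$S(\Lambda\|\Lambda_j)-S(\Lambda\|\Lambda_{j+1})\ge\operatorname{tr}(Y_j\Lambda)-\log\operatorname{tr}e^{\log\Lambda_j+Y_j}\ge\operatorname{tr}(Y_j\Lambda)-2\operatorname{tr}(Y_j\Lambda_j).$$
The first step is the Pythagorean inequality for Bregman projections. The second uses the Golden–Thompson inequality and $e^y\le1+2y$ on $[0,1]$. Since $S(\Lambda\|\Lambda_1)\le2\log d$, summation yields
$$\sum_j\xi_j\operatorname{tr}(Y_j\Lambda)\le\frac{r\kappa^2}{2d}\sum_j\xi_j+2\log d\qquad\text{for all }\Lambda\in\mathcal L.\tag{11}$$

*Step 5: all errors.* The operator $Y_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. For $y\in[0,1]$,
$$\mathsf Ee^{(p/2-\xi_j)y}\le e^{py/2}(1-py/2)\le1 .$$
Applying the Golden–Thompson inequality successively gives $\mathsf E\operatorname{tr}\exp\sum_j(p/2-\xi_j)Y_j\le d^2$. Hence
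$$\mathsf E\,\lambda_{\max}\Big(\sum_j(p/2-\xi_j)Y_j\Big)\le2\log d .$$
Together with (11), this implies
$$\frac p2\,\mathsf E\sup_{\Lambda\in\mathcal L}\sum_j\operatorname{tr}(Y_j\Lambda)\le\frac{pmr\kappa^2}{2d}+4\log d .$$

A convex function on the ball $\|Z\|_{\rm op}\le1$ attains its maximum at some $Z$ with $Z^2=I$. Taking $\Lambda=(Z\otimes Z)/d$, we obtain
$$\mathsf E\sup_{\|Z\|_{\rm op}\le1}\sum_j\langle\Delta_j,Z\rangle^2\le4m\kappa^2+\frac{32d\log d}{pr}=4m\kappa^2+32d^2\kappa^2\log d\le Cm\kappa^2\log d .$$
By Markov's inequality, some realization of $(\xi_j)$ makes both the squared error and the message length at most three times their expectations. This proves the claim. ∎

### D.2 From Tuples to Quadratic Forms

Let $h=\sum_j\pi_j\langle Q_j,\cdot\rangle^2\in\mathcal H$, where $\pi$ is a probability vector with positive entries and $\|Q_j\|_1\le1$. We may assume $h\ne0$. Regard $h$ as an operator on $\mathbb S^d$ with pseudo-inverse $h^+$, and put
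$$u_j=\frac12\left(1+\frac{\langle Q_j,h^+Q_j\rangle}{\operatorname{rank}h}\right).$$
Then $\sum_j\pi_ju_j=1$. Draw $j$ with probability $\pi_ju_j$ and set $Q'=Q_j/\sqrt{2u_j}$. We have
$$\|Q'\|_1\le1,\qquad\mathsf E[2\,Q'\otimes Q']=h,\qquad2\langle Q',h^+Q'\rangle\le2d^2 .$$
Apply (F5) on the range of $h$, with $m=\lceil Cd^2\epsilon^{-2}\log d\rceil$. There are samples $Q_1',\dots,Q_m'$ for which $h'=\frac2m\sum_j\langle Q_j',\cdot\rangle^2$ lies between $e^{-\epsilon/4}h$ and $e^{\epsilon/4}h$. In particular, $\varrho_\lambda(h,h')\le\epsilon/4$.

Apply Lemma 10 with $\gamma=\epsilon\sqrt\lambda/6$. Let $\hat h$ be the form obtained from $h'$ by replacing the tuple $(Q_j')$ with the center of a ball that contains it. Then $|\sqrt{h'(Z)}-\sqrt{\hat h(Z)}|\le\sqrt2\gamma$ whenever $\|Z\|_{\rm op}\le1$. The function $x\mapsto\log(x^2+\lambda)$ is $\lambda^{-1/2}$-Lipschitz, so $\varrho_\lambda(h',\hat h)\le\epsilon/4$.

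Thus $\mathcal H$ is covered by $\exp(Cm\gamma^{-2}\log^5(d/\gamma))$ balls of radius $\epsilon/2$. Choosing one point of $\mathcal H$ from each ball that meets $\mathcal H$ gives the required $\epsilon$-net. ∎
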